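# Reopening the Gap between Adversarial and Stochastic MDPs: Swap Regret Is Computationally Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial tabular Markov decision processes [MDPs] are now known to be as easy as stochastic ones when the benchmark is a fixed policy. We show that this fails for swap regret, the criterion behind correlated equilibria. With $S$ states, $A$ actions, $H$ stages, $T$ episodes and known transitions, swap regret $O(\sqrt{H^3SAT\ln A})$ is achievable in exponential time. Under a standard cryptographic assumption, every deterministic polynomial-time learner suffers swap regret $H^{1-\varepsilon}T$, for any polynomial number of episodes. The hard MDP is known, deterministic and has six states. Randomized learners obey the same bound if the adversary sees their policies, or if deviations may keep three bits of memory. For deviations with unlimited memory, the lower bound needs no assumption.

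## 1 Introduction

We study episodic MDPs with fixed transitions, in which an adversary chooses the reward function of each episode and reveals it afterwards. Tiapkin, Chzhen and Stoltz (2025) asked whether this problem is harder than its stochastic counterpart. They showed that the two have the same regret in $S$, $A$ and $T$, using an algorithm that costs no more than dynamic programming. Later work settled the dependence on $H$ and the case of bandit feedback.

Their algorithm rests on a transfer principle (Even-Dar et al., 2009; Jonckheere et al., 2023). The regret in the MDP is a weighted sum of regrets at the individual states, so a black-box online learner at each state suffices. As they point out, the argument needs weights that do not depend on the episode. This holds when the benchmark is a fixed policy.

It fails for *swap regret*, where the benchmark is a modification of the learner's own play: "in state $s$ at stage $h$, whenever you drew action $a$, you should have played $b$". This criterion leads to correlated equilibria of Markov games (Erez et al., 2023). It is easy in stochastic MDPs, where it is at most the usual regret. It is also easy when $H=1$ (Blum and Mansour, 2007). One might therefore expect swap-regret learners at the states, suitably combined, to solve the adversarial case.

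We show that the obstacle is computational and is not specific to policy optimization. *A modification can use the states of the MDP as memory, and so run a computation on the learner's own policy.*

**Contributions.** The table gives the swap regret for each class of modifications, with known transitions. The trivial upper bound is $HT$.

| Modifications | Unlimited time | Polynomial time | The lower bound applies to |
|---|---|---|---|
| Memoryless (standard) | $\tilde O(\sqrt{H^3SAT})$ | $\ge H^{1-\varepsilon}T$ | deterministic learners, and all learners whose policies the adversary sees |
| Five memory states | $\tilde O(\sqrt{H^3SAT})$ | $\ge H^{1-\varepsilon}T$ | all learners, oblivious adversary |
| Unlimited memory | $\ge HT/\mathrm{polylog}(HT)$ | same | all learners, oblivious adversary |

The first two lower bounds assume pseudorandom functions of logarithmic depth and hold for $T\le\mathrm{poly}(H)$. The third is unconditional and holds for $T$ up to $\exp(H^{\Omega(1)})$. We also give an efficient policy optimization scheme with swap regret of order $T^{1-1/(2H)}$. The lower bounds show that this exponent must tend to 1 as $H$ grows.

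**Notation.** We write $[N]=\{1,\dots,N\}$. The prefixes of a string $v$ are $v_{<\ell}$ and $v_{\le\ell}$. The symbol $\tilde O$ hides constants and logarithmic factors.

### 1.1 Related work

**Adversarial MDPs.** Zimin and Neu (2013) treat known transitions, and Rosenberg and Mansour (2019) unknown ones. Schlisselberg et al. (2026) improve the horizon dependence of Tiapkin et al. (2025). Under bandit feedback, Kulkarni et al. (2026) and Levy et al. (2026) obtain the optimal dependence on $S$, while Li and Tsuchiya (2026) and Zhang (2026) reach the minimax rate. All of these works compare with a fixed policy.

**Markov games.** Erez et al. (2023) obtain sublinear swap regret when all players run their algorithm. In the known hardness results, an opponent influences the *transitions*, and the usual regret is already hard (Abbasi-Yadkori et al., 2013; Bai et al., 2020; Liu et al., 2022; Foster et al., 2023). Here the transitions are fixed and known, and the usual regret is easy.

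**Swap regret over large action sets.** Linear swap regret can be minimized efficiently (Daskalakis et al., 2025), but our modifications are not linear maps of occupancy measures. For unrestricted swaps there are statistical lower bounds (Dagan et al., 2024; Peng and Rubinstein, 2024; Daskalakis et al., 2024), and Peng (2025) has a related one for calibration. We borrow their idea of an adversary that walks through a tree. Their deviations are arbitrary functions of the entire strategy, whereas ours see one action at a time.

The closest computational result we know is due to Zhang et al. (2024). They prove PPAD-hardness for low-degree deviations when the learner outputs a single behavioral strategy, through the link with fixed points of Hazan and Kale (2007). That route is closed here, because the fixed points can be computed stage by stage (Section 3.1). Our difficulty is instead that of learning automata, and we use the repeated-input encoding of Pitt and Warmuth (1990) and Kearns and Valiant (1994).

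## 2 Problem Formulation

An MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transition kernels $P_h$ and an initial state $s_1$. The kernels are known, except in Appendix B. For each episode $t=1,\dots,T$:

1. The learner picks a Markov policy $\pi_t=(\pi_{t,h})_{h\in[H]}$.
2. The adversary picks rewards $r_{t,h}\colon\mathcal S\times\mathcal A\to[0,1]$.
3. The learner plays $\pi_t$ and observes $r_t$.

An *oblivious* adversary fixes all rewards in advance. An *informed* adversary sees $\pi_t$ before picking $r_t$. A learner is *deterministic* if $\pi_t$ is a function of $r_1,\dots,r_{t-1}$, and against such a learner the two adversaries have the same power. A learner is *efficient* if it outputs its policies, as tables of rational numbers, in total time polynomial in $S,A,H,T$.

**Modifications.** A modification with $m$ memory states is a sequence of maps
$$\phi_h\colon[m]\times\mathcal S\times\mathcal A\to[m]\times\mathcal A .$$
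The behavior $\phi\circ\pi$ starts with memory 1. At stage $h$, with memory $i$ and in state $s$, it draws a *recommendation* $a\sim\pi_h(\cdot\mid s)$. It then takes its new memory and the action it plays from $\phi_h(i,s,a)$.

Let $\Phi_m$ be the set of these modifications, and let $V^{\nu,r}$ be the expected total reward of a behavior $\nu$. The swap regret is
$$\mathrm{Sw}^m_T=\max_{\phi\in\Phi_m}\sum_{t=1}^T\big(V^{\phi\circ\pi_t,r_t}-V^{\pi_t,r_t}\big).$$
The standard notion is $\mathrm{Sw}_T=\mathrm{Sw}^1_T$. History-dependent modifications give $\mathrm{Sw}^\infty_T=\sup_m\mathrm{Sw}^m_T$. If $r_t$ does not depend on $t$, no modification beats the optimal policy, so all these quantities are at most the usual regret.

**Cryptographic assumption.** We assume that pseudorandom functions exist in $\mathsf{NC}^1$.

**Assumption PRF.** There are functions $F_k\colon\{0,1\}^n\to\{0,1\}$, with keys $k$ samplable and values computable in polynomial time, such that:

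- each $F_k$ has a circuit of fan-in two and depth $O(\log n)$;
- polynomial-size oracle circuits distinguish $F_k$, for a random key, from a uniformly random function only with advantage $n^{-\omega(1)}$.

This follows, for instance, from the decisional Diffie–Hellman assumption (Naor and Reingold, 2004). The *subexponential* version requires, for some $\alpha\in(0,1]$, advantage at most $2^{-n^\alpha}$ against circuits of size $2^{n^\alpha}$.

**Fact (Barrington, 1989).** Let $f$ be a Boolean function with a circuit of fan-in two and depth $\Delta$. There is a program of at most $4^\Delta$ instructions, each selecting one of two permutations of $[5]$ according to one input bit, with the following property. The composition of the selected permutations is the identity when $f=0$, and the cycle $(1\,2\,3\,4\,5)$ when $f=1$.

Thus a five-state automaton with position-dependent transitions computes $f$ by reading $4^\Delta$ consecutive copies of the input. It executes one instruction per copy.

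## 3 Algorithms and Main Results

### 3.1 What can be achieved

The first algorithm follows the fixed-point scheme of Stoltz and Lugosi (2007) and Gordon et al. (2008). It runs exponential weights over $\Phi_m$, with gains $V^{\phi\circ\pi_t,r_t}$.

Given the current weights $w$, it builds $\pi$ for $h=1,\dots,H$ in turn. Let $\mu^\phi_h(i,s)$ be the probability that $\phi\circ\pi$ has memory $i$ and state $s$ at stage $h$. This depends only on $\pi_1,\dots,\pi_{h-1}$. Take for $\pi_h(\cdot\mid s)$ a stationary distribution of the stochastic matrix
$$W_{h,s}(a,b)=\frac{\sum_{\phi,i}w_\phi\,\mu^\phi_h(i,s)\,\mathbb I\{\phi_h(i,s,a)\text{ plays }b\}}{\sum_{\phi,i}w_\phi\,\mu^\phi_h(i,s)},$$
or any distribution if the denominator vanishes.

**Proposition 1.** This deterministic learner satisfies $\mathrm{Sw}^m_T\le\sqrt{H^3mSAT\ln(mA)/2}$ against every informed adversary.

*Proof.* Compare $\pi$ with the behavior that draws $\phi\sim w$ and follows $\phi\circ\pi$. If the two have the same state distribution at stage $h$, stationarity gives them the same state–action distribution. They then have the same state distribution at stage $h+1$. By induction, $\sum_\phi w_\phi V^{\phi\circ\pi,r}=V^{\pi,r}$ for every $r$.

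So $\mathrm{Sw}^m_T$ is the regret of exponential weights, which is at most $H\sqrt{T\ln|\Phi_m|/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Finally, $|\Phi_m|=(mA)^{mSAH}$. ∎

Appendix B gives a $\sqrt T$ bound with unknown transitions. These learners take exponential time. Appendix A proves what black-box policy optimization achieves with nested restarts.

**Proposition 2.** There is a deterministic learner, using polynomially many arithmetic operations, with $\mathrm{Sw}^\infty_T=O\big(H^2\sqrt{A\ln A}\;T^{1-1/(2H)}\big)$.

### 3.2 Main results

Let $\mathcal M_H$ be the MDP of horizon $H$ with $\mathcal S=\{0,1,\dots,5\}$ and $\mathcal A=\{0,1\}\times\mathcal S$, in which action $(b,s')$ always leads to state $s'$.

**Theorem 3 (Main theorem).** Suppose Assumption PRF holds. Fix $\varepsilon\in(0,1)$, $c>0$ and an efficient learner. For all large $H$ and all $T\le H^c$, an efficient informed adversary on $\mathcal M_H$ forces
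$$\mathrm{Sw}_T\ge H^{1-\varepsilon}\,T$$
with probability $1-o(1)$. If the learner is deterministic, a fixed reward sequence does so.

In particular, no efficient learner guarantees $\mathrm{Sw}_T\le\mathrm{poly}(S,A,H)\,T^{1-\gamma}$, for any $\gamma>0$, in the setting of Proposition 1. To see this, take $T=H^c$ with $c$ large.

The next result covers learners that hide their random choices.

**Theorem 4.** The following hold against an oblivious adversary, on an MDP with one state and at most $H$ actions, with probability $1-o(1)$ as $H\to\infty$.

1. Under Assumption PRF, for fixed $\varepsilon\in(0,1)$ and $c>0$, every efficient learner has $\mathrm{Sw}^5_T\ge H^{1-\varepsilon}T$ whenever $2\le T\le H^c$.
2. Without any assumption, every learner has $\mathrm{Sw}^\infty_T\ge HT/\ln^C(HT)$ whenever $T\ge2$ and $H\ge\ln^C(HT)$. Here $C$ is an absolute constant.

**Remark 5.** Under the subexponential assumption, the bounds in Theorem 3 and Theorem 4(1) improve to $HT/\ln^C(HT)$ whenever $H\ge\ln^C(HT)$, with $C$ depending on the function family. Efficient learners then beat the trivial bound only by logarithmic factors, for up to $\exp(H^{\Omega(1)})$ episodes.

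**Parameters for both proofs.** Let $D=\lfloor n/4\rfloor$. We prove a bound $HT/n^{C_0}$, for a constant $C_0$, whenever
$$n^{C_0}\le H\qquad\text{and}\qquad H,T<2^D.$$
Taking $n=\lfloor H^{\varepsilon/C_0}\rfloor$ gives Theorem 3 and Theorem 4(1). Taking $n=\lceil\ln^{2/\alpha}(HT)\rceil$ gives Remark 5, and $n=\lceil\ln^2(HT)\rceil$ gives Theorem 4(2). In the conditional cases, a simulation of the whole interaction is within the size allowed by the assumption.

We write $F_k(e,u,j)$ for the value of $F_k$ at an injective encoding of two integers $e,j<2^D$ and a string $u$ of length at most $D$.

## 4 Proof of Theorem 3

**Overview.** The adversary makes the learner's policy display a binary counter. In each episode it finds the first wrong entry of the display and rewards correcting it. We need a short list of modifications, *independent of the episode*, that can make these corrections. Each entry must therefore be computable from the earlier ones.

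This seems to freeze the counter, since each bit would be a function of the preceding bits. Passwords remove the difficulty. Before bit $\ell$ there is a field for a pseudorandom password, determined by the preceding bits, and bit $\ell$ equals 1 exactly when the field holds that password. A modification that knows the key can both write the password and check it. The learner cannot display it until the adversary chooses to reveal it.

### 4.1 Rewards that make reading free

Let $p_t(h,s)$ be the probability that $\pi_t$ recommends the bit $b=1$ at $(h,s)$. The adversary picks *pushes* $g_t(h,s)\in\{-1,0,1\}$ and sets
$$r_{t,h}\big(s,(b,s')\big)=\tfrac12+\tfrac12\,g_t(h,s)\big(b-p_t(h,s)\big)\in[0,1].\tag{1}$$
Playing the recommended bit earns $1/2$ on average in every state. A modification can thus move between states at no cost.

We cut the horizon into *segments* of $H_0$ stages. Leftover stages are never pushed. The first stage of each segment is idle: it is never pushed, and our modifications use it to move to state 1. Their gains on different segments therefore add up.

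A *reader* for stage $h$ is an automaton on $\mathcal S$, with stage-dependent transitions, that reads the recommended bits of the segment up to stage $h-1$ and outputs a bit. In state $s$ at stage $h'$, the bit it reads is Bernoulli with mean $p_t(h',s)$, conditionally on the past.

**Lemma 6.** Fix a non-idle stage $h$, a state $s$ and a reader for $h$. Let $f_t$ be the probability that the reader outputs 1 in episode $t$. There are two memoryless modifications of the segment whose gains sum, in every episode, to
$$\tfrac12\,g_t(h,s)\big(f_t-p_t(h,s)\big).$$

*Proof.* For $x\in\{0,1\}$, let $\phi^x$ keep the recommended bits and use the second coordinate of its actions to run the reader. At stage $h-1$, it moves to $s$ if the output is $x$, and to another state otherwise. At $(h,s)$ it plays the bit $x$, and it changes no other bit.

By (1), its gain is $\frac12g_t(h,s)(x-p_t(h,s))$ times the probability of output $x$. Sum over $x$. ∎

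### 4.2 The adversary

Each segment $e$ has its own counter $v\in\{0,1\}^D$, initially zero, with $v_1$ the most significant bit. The *password* of a string $u$ is $\sigma(u)=(F_k(e,u,j))_{j\in[n]}$. Let $L=\mathrm{poly}(n)$ bound the length of the Barrington programs for $u\mapsto\sigma_j(u)$.

After the idle stage, the segment contains levels $\ell=1,\dots,D$. Level $\ell$ is laid out as
$$\mathsf T,\ \mathsf{pw}_1,\ \mathsf T,\ \mathsf{pw}_2,\ \dots,\ \mathsf T,\ \mathsf{pw}_n,\ \mathsf T,\ \mathsf{ct},\ \mathsf{ct},\ \mathsf{ct}.$$
Each $\mathsf{pw}_j$ is a *password stage* and each $\mathsf{ct}$ is a *counter stage*. Each *transcript* $\mathsf T$ consists of $L(\ell-1)$ *copy stages*, meant to hold $L$ copies of $v_{<\ell}$. Hence $H_0=\mathrm{poly}(n)$.

Put $\lambda=4H_0\ge12$. Targets and tolerances are as follows.

| Stage | Target | Tolerance |
|---|---|---|
| copy of bit $i$ | $v_i$ | $\lambda^{-5}$ |
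| $\mathsf{pw}_j$ at level $\ell$ | $\sigma_j(v_{<\ell})$ if $v_\ell=1$, none if $v_\ell=0$ | $\lambda^{-4}$ |
| $\mathsf{ct}$ at level $\ell$ | $v_\ell$ | $\lambda^{-3}$ |

A pair $(h,s)$ is *faulty* if stage $h$ has a target $x$ and $|p_t(h,s)-x|$ exceeds the tolerance. In each episode and each segment, the adversary proceeds as follows.

1. If no pair is faulty, it increments $v$. The target of some counter stage flips, so a faulty pair now exists.
2. It takes a faulty pair $(h,s)$ with $h$ minimal and sets $g_t(h,s)=2x-1$, where $x$ is the target. All other pushes in the segment are zero.

The counter never overflows, since $T<2^D$. Below, $v$ denotes its value after step 1.

### 4.3 Passwords are not guessed

Say that the learner *guesses* if, in some episode, segment and level with $v_\ell=0$,
$$\prod_{j=1}^n\mathbb P\big(\text{the bit recommended at }(\mathsf{pw}_j,1)\text{ equals }\sigma_j(v_{<\ell})\big)>2^{-D}.\tag{2}$$
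Each factor is $p_t(\mathsf{pw}_j,1)$ or its complement.

**Lemma 7.** The learner guesses with probability $o(1)$.

*Proof.* First let $F_k$ be a uniformly random function. The adversary evaluates $\sigma(u)$ only when the counter has prefix $u1$. The counter only increases, so when $v_\ell=0$ the password $\sigma(v_{<\ell})$ has not yet been evaluated. It is therefore uniform, conditionally on the interaction so far.

The product in (2) then has conditional expectation $2^{-n}$. By Markov's inequality and a union bound over at most $HT\le2^{2D}$ cases, the learner guesses with probability at most $2^{3D-n}\le2^{-n/4}$.

An oracle circuit can simulate the interaction, query the relevant passwords afterwards, and test (2). By Assumption PRF, the probability changes by $o(1)$ when the function is pseudorandom. ∎

### 4.4 Every target can be computed

**Lemma 8.** Given the key, each non-idle stage $h$ has a reader, independent of $t$ and $v$, with the following property. Suppose that the learner does not guess, that stage $h$ has a target, and that no earlier pair of the segment is faulty. Then the reader outputs the target, except with probability at most half the tolerance of stage $h$.

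*Proof.* Under these hypotheses, each earlier stage with a target gives a wrong bit with conditional probability at most its tolerance. This holds whatever the state of the reader.

*Copy of bit $i$.* The reader takes the majority of the three counter stages of level $i$ and keeps it until stage $h$. It errs only if two of these bits are wrong, which has probability at most $3\lambda^{-6}\le\lambda^{-5}/4$. This majority vote prevents errors from growing across levels.

*Password stage $\mathsf{pw}_j$.* The reader runs the program for $\sigma_j$ on the preceding transcript. It errs only if a copy is wrong, which has probability at most $H_0\lambda^{-5}=\lambda^{-4}/4$.

*Counter stage.* The reader checks the $n$ password bits of its level. State 0 is absorbing and records a mismatch. Unless it has already found one, the reader arrives at $\mathsf{pw}_j$ in state 1.

There it reads a bit $b$, moves to state $1+2b$, and runs the program for $\sigma_j$ on the *following* transcript. If the copies are correct, the program ends in state $1+2b+\sigma_j(v_{<\ell})$. This state lies in $\{1,4\}$ exactly when $b=\sigma_j(v_{<\ell})$. At the last stage of the transcript, the reader moves to state 1 in that case, and to state 0 otherwise. At level 1 the password is a constant and the comparison is immediate. The output is 1 if no mismatch was found.

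If $v_\ell=1$, an error requires a wrong copy or a wrong password bit. This has probability at most $H_0\lambda^{-4}=\lambda^{-3}/4$.

If $v_\ell=0$, an error requires a wrong copy, or else that all $n$ bits read in state 1 match the password. Since the learner does not guess, this has probability at most $H_0\lambda^{-5}+2^{-D}$. For large $n$, that is at most $\lambda^{-3}/2$. ∎

### 4.5 Conclusion of the proof

Suppose that the learner does not guess, and fix a segment. Apply Lemma 6 to every non-idle pair $(h,s)$, with the readers of Lemma 8. This gives at most $12H_0=3\lambda$ modifications.

In each episode exactly one pair is pushed, and the two modifications of any other pair have total gain zero. Let the pushed pair have target $x$ and tolerance $\tau$. Its two modifications have total gain
$$\tfrac12(2x-1)(f_t-p_t)=\tfrac12\big(|x-p_t|-|x-f_t|\big)\ge\tfrac{\tau}{4}\ge\tfrac{\lambda^{-5}}4 .$$
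Hence some modification in the list gains at least $T/(12\lambda^6)$ over the $T$ episodes.

There are at least $H/(2H_0)=2H/\lambda$ segments. Concatenating their best modifications gives
$$\mathrm{Sw}_T\ge\frac{HT}{6\lambda^7}\ge\frac{HT}{n^{C_0}}.$$
Lemma 7 gives the probability statement. For a deterministic learner, any key for which it does not guess determines a fixed reward sequence. ∎

## 5 Proof of Theorem 4

**Overview.** The adversary no longer sees the policy, and the learner may correlate its errors across stages. We instead ask it to forecast the same outcome vector many times within each episode.

Small swap regret forces consecutive forecasts to agree, as in the agreement protocols of Aaronson (2005) and Collina et al. (2025). Agreeing forecasts supply the repeated input needed by a Barrington program. The forecast must then be calibrated against all tests of logarithmic depth, and we show that this is impossible.

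### 5.1 The rewards

Let $d=\lfloor\log_2T\rfloor$. Identify the first $2^d$ episodes with the strings $t\in\{0,1\}^d$, in lexicographic order. Later rewards are zero. Set
$$\rho=\frac1{600n^2},\qquad M=\frac{2n}{\rho^2},\qquad N=d(M+1).$$
Each nonempty string $u$ of length at most $d$ has a vector $\sigma(u)\in\{\pm1\}^M$, given by $\sigma_j(u)=2F_k(0,u,j)-1$. The *outcome* $y\in\{\pm1\}^N$ of episode $t$ has coordinates
$$y_{\ell,0}=2t_\ell-1,\qquad y_{\ell,j}=\sigma_j(t_{\le\ell})\qquad(\ell\in[d],\ j\in[M]).$$

A *test* is a Boolean function of a vector in $(\rho\mathbb Z\cap[-1,1])^N$ that has a Barrington program of length at most $L$. Section 5.3 uses only functions built from evaluations of $F_k$, iterated sums and comparisons, composed a constant number of times. These have depth $O(\log n)$, so some $L=\mathrm{poly}(n)$ makes all of them tests.

Put $K=64N^2L^2\rho^{-6}$. The actions are the multiples of $1/K$ in $[-1,1]$. A segment consists of $K$ *passes*, each with one stage per coordinate $i$ of the outcome. At that stage, action $q$ earns $1-(q-y_i)^2/4$. Leftover stages have zero reward.

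Fix the key and the realized policies. From now on, $\mathbb E$ and $\mathbb P$ refer to a uniform $t\in\{0,1\}^d$ and to recommendations drawn from $\pi_t$. Call a string *unseen* at $t$ if it is $t$ itself, or is $t_{<\ell}1$ with $t_\ell=0$. Its vector occurs in no reward before episode $t$.

**Lemma 9.** With probability $1-o(1)$ over the key and the interaction, both of the following hold.

- **(E1)** $|\langle\sigma(u),\sigma(u')\rangle|\le\rho M$ for all $u\ne u'$.
- **(E2)** With $\mathbb P$-probability at least $1-\rho$, the recommendations $q$ of every pass satisfy $\sum_{j\in[M]}q_{|u|,j}\,\sigma_j(u)\le\rho M$ for every unseen $u$.

*Proof.* Let $F_k$ be uniformly random. By Hoeffding's inequality, each inequality in (E1) fails with probability at most $2e^{-M\rho^2/2}=2e^{-n}$. Each inequality in (E2) fails with overall probability at most $e^{-n}$, because $\sigma(u)$ is independent of $q$ when $u$ is unseen. There are at most $4T^2$ inequalities of the first kind and $H(d+1)$ of the second.

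An oracle circuit can simulate the learner, sample $t$ and the recommendations, and test these inequalities. The overall failure probabilities are therefore $n^{-\omega(1)}$ in the pseudorandom case too. Markov's inequality gives (E2). ∎

Assume (E1) and (E2), and fix a segment. We will derive a contradiction from the following hypothesis.

> **(H)** No five-state modification of the segment lowers its expected total squared error by more than $K^{-2}$.

### 5.2 From swap regret to calibration

Let $q^a$ be the vector of recommendations in pass $a$.

**Lemma 10.** Under (H), there are a pass $a$ and a rounding $\bar q\in(\rho\mathbb Z\cap[-1,1])^N$ of $q^a$, with $\|\bar q-q^a\|_\infty\le\rho$, such that
$$\big|\mathbb E[g(\bar q)(y_i-\bar q_i)]\big|\le3\rho$$
for every test $g$ and coordinate $i$.

*Proof. Agreement.* Write $\mathcal L^a_i=\mathbb E(q^a_i-y_i)^2$. Consider replacing $q^{a+1}_i$ by an action nearest to $(q^a_i+q^{a+1}_i)/2$. Its improvement is a sum of $2K+1$ terms, one per value of $q^a_i$. Each term is the improvement of a modification that remembers one bit. By (H), the total is at most $3/K$.

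Rounding the average to an action changes the squared error by at most $2/K$. Hence
$$\mathcal L^{a+1}_i\le\tfrac12(\mathcal L^a_i+\mathcal L^{a+1}_i)-\tfrac14\mathbb E(q^a_i-q^{a+1}_i)^2+\tfrac5K .$$
Rearranging and summing over $a$ and $i$, with $\mathcal L^1_i\le4$, gives
$$\sum_{a<K}\mathbb E\|q^a-q^{a+1}\|_2^2\le28N.$$

The $K-1$ differences contain at least $K/(2L)$ disjoint groups of $L$ consecutive ones. On some group the sum is at most $56NL/K$. By the Cauchy–Schwarz inequality, on this group
$$\sum_a\mathbb E\|q^a-q^{a+1}\|_1\le8NL/\sqrt K=\rho^3.$$

Round each number $q$ to $\rho\lfloor q/\rho+\omega\rfloor$. For $\omega$ uniform in $[0,1)$, two numbers $q,q'$ are rounded differently with probability at most $|q-q'|/\rho$. So for some fixed $\omega$, the $L+1$ passes of the group have the same rounding with probability at least $1-\rho^2$. Let $\bar q$ be the rounding of the first of them.

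*Calibration.* A five-state modification runs the program of $g$ on the rounded recommendations of the first $L$ of these passes. Let $\hat g\in\{0,1\}$ indicate that the program does not end in state 1. If $\hat g=1$, the modification shifts the recommendation $q_i$ of the last pass by $\pm\rho$ and clips it to $[-1,1]$.

Clipping can only reduce the error. By (H), for both signs,
$$\pm2\rho\,\mathbb E[\hat g(y_i-q_i)]-\rho^2\le K^{-2}\le\rho^2 .$$
Thus $|\mathbb E[\hat g(y_i-q_i)]|\le\rho$. When all the roundings agree, $\hat g=g(\bar q)$ and $|q_i-\bar q_i|\le\rho$. The quantity in the statement is therefore at most $2\rho+4\rho^2\le3\rho$. ∎

### 5.3 No forecast is calibrated

For a nonempty string $u$, define
$$\chi(u)=\mathbb I\{u\text{ is a prefix of }t\},\qquad p(u)=\frac1M\sum_{j\in[M]}\bar q_{|u|,j}\,\sigma_j(u),$$
and set $p(\emptyset)=\chi(\emptyset)=1$. One may read $p(u)$ as the probability that the forecast assigns to the event $\chi(u)=1$.

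Let $u_\ell$ be the string of length $\ell$ whose $i$-th bit is $\mathbb I\{\bar q_{i,0}\ge0\}$. Let $u'_\ell$ be $u_\ell$ with its last bit flipped. Let $u$ be any of the strings $u_\ell$, $u'_\ell$, $u_{\ell-1}0$, $u_{\ell-1}1$, and let $G$ be one of the events defined below.

Applying Lemma 10 to the positive and negative parts of $\mathbb I_G\,\sigma_j(u)$ gives
$$\big|\mathbb E[\mathbb I_G\,\sigma_j(u)(y_{\ell,j}-\bar q_{\ell,j})]\big|\le6\rho .$$
Averaging over $j$ and using (E1), we obtain
$$\big|\mathbb E[\mathbb I_G(\chi(u)-p(u))]\big|\le7\rho .\tag{3}$$

Put $\delta=1/(16d)\ge2\rho$. We bound the probabilities of three events for each $\ell\in[d]$, and of one final event.

**(a) Probability is lost: $p(u_{\ell-1}0)+p(u_{\ell-1}1)<p(u_{\ell-1})-\delta$.** We have $\chi(u_{\ell-1}0)+\chi(u_{\ell-1}1)=\chi(u_{\ell-1})$. Three applications of (3) give $\delta\,\mathbb P(G)\le21\rho$.

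**(b) The forecast hesitates: both $p(u_{\ell-1}0)$ and $p(u_{\ell-1}1)$ exceed $\delta$.** If $\chi(u_{\ell-1}0)=1$, then $u_{\ell-1}1$ is unseen. Outside the exceptional event of (E2), this forces $p(u_{\ell-1}1)\le2\rho\le\delta$. So $\mathbb E[\mathbb I_G\,\chi(u_{\ell-1}0)]\le\rho$, and (3) gives $\delta\,\mathbb P(G)\le8\rho$.

**(c) The forecast contradicts itself: $p(u'_\ell)\ge3/4$.** Let $\zeta=2\,\mathbb I\{\bar q_{\ell,0}\ge0\}-1$. Since $\zeta\bar q_{\ell,0}\ge0$, Lemma 10 gives $\mathbb E[\mathbb I_G\,\zeta\,y_{\ell,0}]\ge-6\rho$. Also $\chi(u'_\ell)\le(1-\zeta y_{\ell,0})/2$. With (3),
$$\tfrac34\mathbb P(G)-7\rho\le\mathbb E[\mathbb I_G\,\chi(u'_\ell)]\le\tfrac12\mathbb P(G)+3\rho,$$
so $\mathbb P(G)\le40\rho$.

**(d) The forecast names one episode: $p(u_d)\ge3/4$.** If $\chi(u_d)=1$, then $u_d=t$ is unseen. As in (b), $\frac34\mathbb P(G)\le8\rho$.

These probabilities sum to at most
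$$d\,(29\rho/\delta+40\rho)+11\rho\le515\,d^2\rho<1 .$$

Yet one of the events always occurs. Suppose that (a), (b) and (c) fail for all $\ell$. We show by induction that $p(u_\ell)\ge1-2\ell\delta$, which is true for $\ell=0$. Since (a) and (b) fail, some child $u$ of $u_{\ell-1}$ satisfies
$$p(u)\ge p(u_{\ell-1})-2\delta\ge1-2\ell\delta\ge7/8 .$$
Since (c) fails, this child is $u_\ell$. In the end $p(u_d)\ge7/8$, so (d) occurs. This contradiction refutes (H).

### 5.4 Conclusion of the proof

Every segment has a five-state modification that gains at least $2^d/(4K^2)\ge T/(8K^2)$. There are at least $H/(2NK)$ segments, and the memory can be reset between them. Hence
$$\mathrm{Sw}^5_T\ge\frac{HT}{16NK^3}\ge\frac{HT}{n^{C_0}},$$
and $A=2K+1\le n^{C_0}\le H$. This proves part 1.

For part 2, use a uniformly random function in place of $F_k$, so that Lemma 9 holds for every learner. A modification with unlimited memory can evaluate any function of a single pass. Lemma 10 therefore holds for all Boolean functions $g$, with $L=1$, and the rest of the proof is unchanged. ∎

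This proof never uses independence between the recommendations at different stages. It also applies to learners that output mixtures of Markov policies.

## 6 Conclusion and Limitations

For swap regret, adversarial rewards leave the statistical cost of a tabular MDP polynomial, but make learning computationally intractable. The black-box transfer behind policy optimization therefore has no efficient counterpart with rate $T^{1-\gamma}$ for this criterion.

**Limitations.** One case is not covered: memoryless modifications against a learner that hides its random choices from the adversary. Such a learner can give useful recommendations only along a secret sequence of states, so that using the state as memory becomes costly. We do not know whether this leads to an efficient algorithm.

Theorem 3 and Theorem 4(1) are conditional, and the exponent $C_0$ is large. The results concern guarantees against arbitrary rewards. They do not say that correlated equilibria are hard to compute, or hard to reach when all players follow a common algorithm.

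## Appendix A: Proof of Proposition 2

We use a deterministic polynomial-time strategy whose swap regret, over at most $B$ rounds with $A$ actions and rewards in $[0,H]$, is $O(H\sqrt{AB\ln A})$ (Blum and Mansour, 2007).

Let $B=\lfloor T^{1/H}\rfloor$. At stage $h$, divide the episodes into blocks of length $B^{H-h}$, and group $B$ consecutive blocks into a run. Each pair $(h,s)$ starts a fresh copy of the strategy in each run. It plays one distribution per block, and receives the block average of the action values $Q^{\pi_t,r_t}_h(s,\cdot)$. Incomplete runs are padded with zero rewards.

Let $\phi_{h,i,s}(a)$ denote the action played by $\phi_h(i,s,a)$. The performance difference lemma (Kakade and Langford, 2002) gives
$$V^{\phi\circ\pi_t,r_t}-V^{\pi_t,r_t}=\sum_{h,i,s}\mu^\phi_{t,h}(i,s)\sum_a\pi_{t,h}(a\mid s)\Big(Q^{\pi_t,r_t}_h\big(s,\phi_{h,i,s}(a)\big)-Q^{\pi_t,r_t}_h(s,a)\Big).$$
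During a run of stage $h$, the policies at all earlier stages are constant, and so is $\mu^\phi_{t,h}$. The run thus contributes $O(B^{H-h}H\sqrt{AB\ln A})$.

Since $B^H\le T$, stage $h$ has at most $2T/B^{H-h+1}$ runs. Summing over runs and stages gives $O(H^2T\sqrt{A\ln A/B})$. Finally, $B\ge T^{1/H}/2$. ∎

## Appendix B: Unknown Transitions

**Proposition 11.** With unknown transitions, some learner has $\mathbb E[\mathrm{Sw}_T]=\tilde O(H^3SA\sqrt T)$ against every informed adversary.

*Proof.* Use the doubling epochs of Tiapkin et al. (2025). The empirical kernel $\hat P$ is refreshed only when a visit count reaches a power of two, so there are $\tilde O(SAH)$ epochs.

For a triple $(h,s,a)$ estimated from $N$ samples, let $b=H\min\{1,\sqrt{S\iota/N}\}$, with $b=H$ if $N=0$. Apply Hoeffding's inequality with a union bound over subsets of states. For a suitable $\iota=O(\ln(2SAHT))$, with probability at least $1-1/T$, every row of $\hat P$ is always within $b/H$ of the true row in total variation. On this event, the simulation lemma gives, for every policy $\nu$ and reward $r$,
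$$V^{\nu,r,P}\le V^{\nu,r+b,\hat P}\le V^{\nu,r,P}+(H+2)V^{\nu,b,P}.$$

In each epoch, restart the learner of Proposition 1 on $(\hat P,r_t+b)$, with an anytime learning rate. Apply the left inequality to $\phi\circ\pi_t$ and the right one to $\pi_t$. Then $\mathrm{Sw}_T$ is at most the sum of the swap regrets within the epochs, plus $(H+2)\sum_tV^{\pi_t,b,P}$.

The first term is $\tilde O(H\sqrt{H^3SA\cdot SAH\cdot T})$ by the Cauchy–Schwarz inequality. Summing the bonuses over visits gives $\mathbb E\sum_tV^{\pi_t,b,P}=\tilde O(H^2S\sqrt{AT}+H^2SA)$. The failure event contributes at most $H$. ∎
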